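# Consistency of Wasserstein-robust basket prices and optimal markups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price every basket call by its worst case over the risk neutral distributions in a Euclidean Wasserstein ball of order $p\in(1,\infty)$. We ask whether a single distribution generates all these prices. For one asset it does. For two or more assets and a generic baseline distribution, the prices admit a static arbitrage when used as two-sided quotes, and we determine the cost of removing it. For $p\le 2$, some model lies between the robust prices and those obtained by dilating the baseline by $a$ and the radius by $b$, for all baselines in all dimensions, if and only if $1/a+1/b^{p/(p-1)}\le1$. The same holds for $p>2$ when $b$ is large. For $p=2$, one model therefore matches the robust average value-at-risk of all centered portfolios at all levels within the golden ratio, and no smaller factor works in all dimensions. Still for $p=2$, if only the radius $\delta$ may be enlarged, the radius needed for all baselines with covariance at most the identity, in all dimensions, is asymptotic to $\delta^{2/3}$ as $\delta\to0$. For general penalizations of the distance, we reduce the dimension-free question to a one dimensional problem.

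**MSC:** 91G20, 91G70, 60E15, 60E10.

**Keywords:** Robust option pricing; Wasserstein distance; static arbitrage; average value-at-risk; Gaussian scale mixture.

## 1 Introduction

This article concerns the robust option prices of Bartl, Drapeau and Tangpi [1]. Let $x\in\mathbb R^d$ be the price increments of $d$ assets over one period, with zero interest rate. A *model* is a centered distribution $\mu$ of $x$. It prices the basket call with weights $w$ and strike $k$ at $\mathrm{CALL}_\mu(w,k):=\int(w\cdot x-k)^+\mu(dx)$. An agent who trusts a baseline model $\mu_0$ only up to a Wasserstein distance $\delta$ uses instead

$$\mathcal{CALL}_{\mu_0,\delta}(w,k):=\sup\{\mathrm{CALL}_\mu(w,k):\ \mu\text{ a model},\ W_p(\mu_0,\mu)\le\delta\}.$$

It is shown in [1] that each such price solves a finite dimensional problem. In a separate part of that paper, a tight and stochastically directed set of distributions on the line is replaced by a single distribution, which gives all robust optimized certainty equivalents at once.

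These two results suggest a question. *Is there a single model behind the robust prices of all baskets, and if not, how close can one get?* Such a model would be a stress scenario that is conservative for every portfolio and can be simulated once for all of them. Without one, the robust prices remain legitimate selling prices, but an agent who also buys at them is exposed to static arbitrage.

For $d=1$ the model exists. For $d\ge2$ it never exists if $\mu_0$ has at least two atoms, which covers every nontrivial empirical measure. For a point mass it exists in all dimensions exactly when $p\le2$, see Theorem 2.2.

We therefore allow two markups $a,b\ge1$ and look for a model $\nu$ with

$$\mathcal{CALL}_{\mu_0,\delta}\le \mathrm{CALL}_\nu\le\mathcal{CALL}_{\mu_0^a,\,b\delta},\tag{1.1}$$

where $\mu_0^a$ is the baseline dilated by $a$. Our main result, Theorem 2.4, states that for $p\le2$ this is possible for all baselines in all dimensions if and only if

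$$\frac1a+\frac1{b^q}\le1,\qquad\text{where } q:=\frac p{p-1}.\tag{1.2}$$

An optimal model dilates the baseline and adds independent noise whose law does not depend on $\mu_0$. For $p=2$ the noise is Student with two degrees of freedom. The choice $a=b$ then gives, for the average value-at-risk of every portfolio $w$ at every level $\alpha$,

$$\mathcal{AV@R}_\alpha(w)\le\mathrm{AV@R}^\nu_\alpha(w)\le\frac{1+\sqrt5}2\,\mathcal{AV@R}_\alpha(w).$$

The golden ratio is the best constant that does not depend on $d$.

Condition (1.2) excludes $a=1$, so enlarging the radius by a constant factor is never enough. Theorem 2.7 shows that, for normalized baselines and small $\delta$, the radius must grow to the order $\delta^{p/(2p-1)}$ in the worst case, already for two assets. For $p=2$ it also gives the sharp dimension-free constant.

Duality for a single payoff over a Wasserstein ball is developed in [1, 3, 6, 13]. The work closest to ours is that of Mao, Wang and Wu [12]. They replace a set of distributions on the line by its supremum in a stochastic order, and compute it for Wasserstein and mean-variance sets. They treat portfolios by projecting the ball onto one direction at a time, as does recent work such as [10], and they discuss multivariate aggregation in a preliminary way. Their lattice argument does not extend to the multivariate convex order, see Müller and Scarsini [14]. Our question is whether these one dimensional suprema are the projections of one distribution, and we know of no earlier quantitative answer.

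Basket price functions are characterized by Henkin and Shananin [8], see also [4]. They are the support functions of the lift zonoids of Koshevoy and Mosler [9]. All our comparisons are made portfolio by portfolio, which is weaker than the multivariate convex order, see [7].

Section 2 states the results for Wasserstein balls, and Section 3 treats general penalizations. Proofs are in Section 4, and two auxiliary facts are in the appendix.

## 2 Main results for uncertainty given by Wasserstein balls

Fix $p\in(1,\infty)$ and let $W_p$ be the Wasserstein distance of order $p$ for the Euclidean norm $|\cdot|$. Models are assumed to have a finite first moment. Probability spaces are atomless and are enlarged when needed. For $u\in[0,1]$ we always write $v:=1-u$.

The *profile* of a centered real random variable $\xi$ is

$$G_\xi(u):=\max\{E[\xi h]:\ 0\le h\le1,\ E[h]=u\}=u\,\mathrm{AV@R}_u(\xi).$$

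The maximum is attained at the indicator of an *upper $u$-event*, that is, an event of probability $u$ on which $\xi$ takes its largest values. We use the following standard facts, see [5].

- The profile is sublinear in $\xi$. Moreover $|G_\xi-G_\eta|\le E|\xi-\eta|$ and $G_{-\xi}(u)=G_\xi(v)$.
- Profiles are exactly the continuous concave functions on $[0,1]$ that vanish at both endpoints. The derivative $G_\xi'(u)$ is the $(1-u)$-quantile of $\xi$.
- Profiles and call prices are conjugate:

$$E(\xi-k)^+=\max_u\,(G_\xi(u)-ku),\qquad G_\xi(u)=\inf_k\,(E(\xi-k)^++ku).\tag{2.1}$$

For $X\sim\mu$ we write $G_\mu(w,u):=G_{w\cdot X}(u)$ and $\mathrm{AV@R}^\mu_\alpha(w):=G_\mu(w,\alpha)/\alpha$. Following [1], the robust counterpart is $\mathcal{AV@R}_\alpha(w):=\inf_k(k+\mathcal{CALL}_{\mu_0,\delta}(w,k)/\alpha)$.

A *Gaussian scale mixture* is a variable $Z=\sigma N$, with $N$ standard normal and $\sigma\ge0$ independent of $N$. We then write $\mathbf Z:=\sigma\mathbf N$, with $\mathbf N$ standard normal in $\mathbb R^d$. Thus $w\cdot\mathbf Z$ has the law of $|w|Z$.

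Define

$$\psi(u):=\min_{c\in\mathbb R}\big(u|1-c|^q+v|c|^q\big)^{1/q}=\big(u^{1-p}+v^{1-p}\big)^{-1/p}.$$

The function $\psi^q$ is a minimum of affine functions, hence concave. So $\psi$ is the profile of a symmetric variable $T$, and

$$\psi(\varepsilon u)\ge\varepsilon^{1/q}\psi(u)\quad\text{for }\varepsilon\in[0,1].\tag{2.2}$$

Also $\psi\le\psi(1/2)=1/2$ and $\psi(u)<u^{1/q}$ for $u>0$, while $\psi(u)\sim u^{1/q}$ as $u\to0$.

**Proposition 2.1.** *For every model $\mu_0$ and every $\delta\ge0$,*

$$\mathcal{CALL}_{\mu_0,\delta}(w,k)=\max_u\big(G_{\mu_0}(w,u)+\delta|w|\psi(u)-ku\big).$$

*Consequently $\mathcal{AV@R}_\alpha(w)=\mathrm{AV@R}^{\mu_0}_\alpha(w)+\delta|w|\psi(\alpha)/\alpha$.*

This formula is a variant of known ones, see [1, 2, 12, 15]. For $p=2$ one has $\psi(u)=\sqrt{uv}$, and $T$ has the Student density $\frac12(1+x^2)^{-3/2}$. Its call prices are the mean-variance bound that goes back to Scarf [16], see also Lo [11].

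### 2.1 Exact consistency

We call the robust prices *consistent* if $\mathcal{CALL}_{\mu_0,\delta}=\mathrm{CALL}_\nu$ for some model $\nu$. By Lemma A.1, this is equivalent to the absence of static arbitrage at these prices.

**Theorem 2.2.** *Let $\delta>0$.*

1. *If $d=1$, the robust prices are consistent.*
2. *If $d\ge2$ and $\mu_0$ has at least two atoms, they are inconsistent. The baselines with inconsistent prices form a $W_1$-open and dense set of models on $\mathbb R^d$.*
3. *If $\mu_0$ is the point mass at the origin, they are consistent in every dimension if and only if $p\le2$. Equivalently, $T$ is a Gaussian scale mixture if and only if $p\le 2$.*

Atoms are not the only obstruction.

**Example 2.3 (Independent Bachelier assets).** Let $p=2$, let $\delta>0$, and let $\mu_0$ be standard Gaussian on $\mathbb R^d$. The robust prices are consistent for $d\le3$. They are inconsistent for all $d$ larger than a number that may depend on $\delta$.

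### 2.2 Optimal markups

A pair $(a,b)\in[1,\infty)^2$ is *admissible in dimension $d$* if, for every model $\mu_0$ on $\mathbb R^d$ and every $\delta>0$, some model $\nu$ satisfies (1.1). By embedding and projecting, this passes to lower dimensions. The pair is *admissible* if it is admissible in every dimension.

By (2.1) and Proposition 2.1, condition (1.1) is equivalent to

$$G_{\mu_0}(w,u)+|w|\Psi(u)\le G_\nu(w,u)\le a\,G_{\mu_0}(w,u)+b|w|\Psi(u)\quad\text{for all }w,u,\tag{2.3}$$

with $\Psi=\delta\psi$.

**Theorem 2.4.**

1. *Let $p\le2$. Then $(a,b)$ is admissible if and only if (1.2) holds. In that case the law of $aX+b\delta\mathbf T$ satisfies (1.1), where $X\sim\mu_0$ is independent of $\mathbf T$.*
2. *Let $p>2$. Then (1.2) is necessary. There are $1<b_p'\le b_p<\infty$ such that it is sufficient when $b\ge b_p$, while no pair with $b<b_p'$ is admissible.*
3. *For any $p$, if $(a,b)$ is admissible in dimension $d\ge2$, then*

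$$b\big(u\,\psi(\varepsilon v)+v\,\psi(\varepsilon u)\big)\ge\psi(u)\quad\text{for }u=1/d\text{ and }\varepsilon=1-1/a.\tag{2.4}$$

**Corollary 2.5 (Golden ratio).** *Let $p=2$ and $g:=(1+\sqrt5)/2$. Let $\kappa_d$ be the infimum of those $\kappa$ such that, for every model $\mu_0$ on $\mathbb R^d$ and every $\delta>0$, some model $\nu$ satisfies*

$$\mathcal{AV@R}_\alpha(w)\le\mathrm{AV@R}_\alpha^\nu(w)\le\kappa\,\mathcal{AV@R}_\alpha(w)\quad\text{for all }w\in\mathbb R^d,\ \alpha\in(0,1).$$

*Then $\kappa_1=1$, and $\max\{\sqrt2,\ g-d^{-1/2}\}\le\kappa_d\le g$ for $d\ge2$. The law of $g(X+\delta\mathbf T)$ achieves the factor $g$.*

**Remark 2.6.** The lower bounds come from baselines made of Arrow–Debreu securities and one asset believed to be riskless. This degeneracy is not essential. By Lemma A.1, the impossibility of (1.1) is witnessed by finitely many calls, so it persists for all $W_1$-close baselines, including some with smooth densities. Condition (1.2) also remains necessary if only baskets with nonnegative weights are quoted.

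We do not determine $\kappa_d$ for fixed $d\ge2$. For $p>2$ and intermediate $b$, Theorem 3.1 characterizes the admissible pairs, but not in closed form.

### 2.3 Enlarging only the radius

Call a model *normalized* if $\int|w\cdot x|^p\mu_0(dx)\le|w|^p$ for all $w$. For $p=2$ this says that its covariance is at most the identity. Let $r_d(\delta)$ be the infimum of those $r$ such that, for every normalized $\mu_0$ on $\mathbb R^d$, some model $\nu$ satisfies

$$\mathcal{CALL}_{\mu_0,\delta}\le\mathrm{CALL}_\nu\le\mathcal{CALL}_{\mu_0,r}.$$

By Theorem 2.2, $r_1(\delta)=\delta$.

**Theorem 2.7.** *There is $\delta_p>0$ such that*

$$\tfrac12\,\delta^{p/(2p-1)}\le r_d(\delta)\le3\,\delta^{p/(2p-1)}\quad\text{for all }d\ge2\text{ and }0<\delta\le\delta_p.$$

*If $p=2$, then for all $d$ and $\delta>0$, the radius $r_d(\delta)$ is at most the positive root of $r^3=\delta^2(1+r)$. Moreover, in this case*

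$$\lim_{\delta\to0}\ \delta^{-2/3}\sup_d r_d(\delta)=1.$$

## 3 Results for general penalizations

Let $\varphi\colon[0,\infty]\to[0,\infty]$ be a penalization function in the sense of [1]. That is, $\varphi$ is convex, increasing and lower semicontinuous, $\varphi(0)=0$, and on $(0,\infty)$ it is neither identically $0$ nor identically $\infty$. Penalized prices are not homogeneous in the payoff, so we quote baskets with $|w|=1$:

$$\mathcal{CALL}^\varphi_{\mu_0}(w,k):=\sup_{\mu\text{ a model}}\big(\mathrm{CALL}_\mu(w,k)-\varphi(W_p(\mu_0,\mu)^p)\big).$$

Multiplying the radius by $b$ corresponds to replacing $\varphi$ by $\varphi_b:=\varphi(\cdot/b^p)$. We call $(a,b)$ *admissible for $\varphi$* if, for every $d$ and every $\mu_0$, some model $\nu$ satisfies $\mathcal{CALL}^\varphi_{\mu_0}\le\mathrm{CALL}_\nu\le\mathcal{CALL}^{\varphi_b}_{\mu_0^a}$ on these baskets. Set

$$\Psi(u):=\sup_{0\le x<\infty}\big(x^{1/p}\psi(u)-\varphi(x)\big).$$

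The next result shows that whenever any construction works for all baselines in all dimensions, dilation with independent noise works too.

**Theorem 3.1.** *Let $a,b\ge1$ and $\varepsilon:=1-1/a$. Then $(a,b)$ is admissible for $\varphi$ if and only if there is an integrable Gaussian scale mixture $Z$ such that*

$$G_Z(u)\le b\,\Psi(u)\quad\text{and}\quad u\,G_Z(\varepsilon v)+v\,G_Z(\varepsilon u)\ge\Psi(u)\quad\text{for all }u\in[0,1].\tag{3.1}$$

*In that case one can take for $\nu$ the law of $aX+\mathbf Z$, with $X\sim\mu_0$ independent of $\mathbf Z$.*

**Corollary 3.2.** *If $\varphi(x)=x^\beta$ with $\beta>1$, then for every $a>1$ some pair $(a,b)$ is admissible for $\varphi$. If there is $c>0$ with $\varphi(x)\ge cx$ for all $x$, then no pair is.*

**Example 3.3 (Linear penalization).** The linearly penalized robust call in [1, Section 2.2] corresponds to $p=2$ and $\varphi(x)=x/2$. Here $\Psi(u)=uv/2$ is the profile of the uniform law on $[-1/2,1/2]$. For a point mass baseline, the prices of unit baskets come from a model if and only if $d\le3$.

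## 4 Proofs

### 4.1 Proofs for Section 2

*Proof of Proposition 2.1.* A model $\mu$ in the ball is the law of $X+\Delta$, where $X\sim\mu_0$, $E\Delta=0$ and $E|\Delta|^p\le\delta^p$. Let $P(A)=u$. Hölder's inequality with the best constant $c$ gives

$$E[w\cdot\Delta\,1_A]=E[w\cdot\Delta\,(1_A-c)]\le\delta|w|\psi(u).$$

Hence $G_\mu(w,u)\le G_{\mu_0}(w,u)+\delta|w|\psi(u)$. For $w\neq0$ and $0<u<1$, equality is attained by

$$\Delta=\delta\psi(u)\Big(\frac{1_A}u-\frac{1_{A^c}}v\Big)\frac w{|w|},$$

where $A$ is an upper $u$-event of $w\cdot X$. Both claims now follow from (2.1). ∎

*Proof of Theorem 2.2.* For part 1, take the law with profile $G_{\mu_0}(1,\cdot)+\delta\psi$. Negative $w$ are covered because $\psi(u)=\psi(v)$.

*Step 1: Two atoms.* Suppose that the prices are generated by $Y\sim\nu$. Let $x_1\ne x_2$ be atoms of $X\sim\mu_0$, each of mass at least $\eta>0$. Choose a unit vector $w\perp x_1-x_2$ and set

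$$u:=P(w\cdot X>w\cdot x_1)+\eta,\qquad h_i:=1_{\{w\cdot X>w\cdot x_1\}}+\frac{\eta\,1_{\{X=x_i\}}}{P(X=x_i)}.$$

Both $h_i$ attain $G_{\mu_0}(w,u)$. The vectors $E[Xh_i]+\delta\psi(u)w$ are therefore two distinct subgradients at $w$ of

$$G_\nu(\cdot,u)=G_{\mu_0}(\cdot,u)+\delta|\cdot|\psi(u).$$

This is the support function of the compact convex set $\{E[Yh]:0\le h\le1,\ Eh=u\}$. So every subgradient at $w$ has the form $E[Yh]$, where $h$ attains $G_\nu(w,u)$.

The function $\psi$ is concave, real analytic on $(0,1)$ and not affine, hence strictly concave. Thus $G_\nu(w,\cdot)$ is strictly concave, which means that $w\cdot Y$ has no atoms. The maximizer $h$ is then almost surely unique, a contradiction.

Models with at least two atoms are $W_1$-dense. For openness, note that a static arbitrage involves finitely many prices, and each is $W_1$-Lipschitz in $\mu_0$ by Proposition 2.1. This proves part 2.

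*Step 2: A parametrization of $T$.* For the point mass, consistency means that some random vector has all its unit projections distributed as $\delta T$. By Schoenberg's theorem, recalled in the appendix, this holds in every dimension if and only if $T$ is a Gaussian scale mixture. For $p=2$ it is one, being a Student variable.

Let $M(x):=E[T1_{\{T>x\}}]$, so that $M(\psi'(u))=\psi(u)$. Substituting $u=1/(1+e^{2t})$ and writing $x(t):=\psi'(u)$ gives

$$x(t)=\frac{\sinh(pt)\,\cosh(t)^{1/p}}{q\,\cosh((p-1)t)^{1+1/p}},\qquad M(x(t))=\frac1{2\cosh(t)^{1/q}\cosh((p-1)t)^{1/p}}.\tag{4.1}$$

*Step 3: The case $p<2$.* With principal powers, $x$ is holomorphic on $\Sigma:=\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<\pi/2\}$ and continuous on its closure. We first show that $\operatorname{Re}x\le0$ on $\partial\Sigma$.

On the vertical side, $x$ is purely imaginary. For the upper side, put $\beta:=(p-1)\pi/2$ and

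$$\vartheta(y):=\arg\cosh(y+i\beta)=\arctan(\tanh y\tan\beta).$$

This function increases from $0$ to $\beta$ on $[0,\infty)$. For $t=y+i\pi/2$ with $y>0$, we have $\sinh(pt)=i\cosh(py+i\beta)$ and $\cosh t=i\sinh y$. So an argument of $x(t)$ is

$$\frac\pi2+\vartheta(py)+\frac\pi{2p}-\Big(1+\frac1p\Big)\vartheta((p-1)y).$$

This number is at least $\frac\pi2+\frac\pi{2p}-\frac\beta p=\frac\pi p>\frac\pi2$, and at most $\frac\pi2(p+\frac1p)<\frac{3\pi}2$. The lower side follows by conjugation.

Fix $z$ with $\operatorname{Re}z>0$ and truncate $\Sigma$ at $\operatorname{Re}t=R$. On the new side, $x(t)=q^{-1}e^{2t/p}(1+o(1))$ uniformly as $R\to\infty$. So the argument of $x-z$ increases there by $2\pi/p+o(1)$. On the other three sides $\operatorname{Re}(x-z)<0$, so their combined contribution lies in $(-\pi,\pi)$. For large $R$, the total change is a multiple of $2\pi$ lying in $(0,3\pi)$.

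By the argument principle, $z$ has exactly one preimage $t(z)\in\Sigma$, and it is simple. Thus $z\mapsto t(z)$ is conformal on the right half-plane. It maps $(0,\infty)$ increasingly onto itself, so it maps the first quadrant into the upper half of $\Sigma$.

There, both $\cosh t$ and $\cosh((p-1)t)$ have argument in $(0,\pi/2)$. By (4.1), $M$ extends holomorphically to the right half-plane, with $\operatorname{Im}M<0$ on the first quadrant. Lemma A.2(1) shows that $T$ is a Gaussian scale mixture.

*Step 4: The case $p>2$.* Let $\tau_0:=\pi/(2(p-1))$, so that $\tau_0<\pi/2$ and $p\tau_0<\pi$. For $0\le\tau<\tau_0$ write $x(i\tau)=iy(\tau)$. Then $y(0)=0$, $y'(0)>0$, and $y(\tau)\to\infty$ as $\tau\to\tau_0$. Moreover

$$\frac{y'(\tau)}{y(\tau)}=\frac{p^2\cos^2\tau-\sin^2(p\tau)}{p\,\sin(p\tau)\cos\tau\,\cos((p-1)\tau)}>0\quad\text{on }(0,\tau_0),$$

because $0<\sin(p\tau)\le\cos\tau+\cos((p-1)\tau)\le2\cos\tau$.

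Hence $M$ continues analytically along the whole imaginary axis, and (4.1) gives $M(iy)=O(y^{1/(p+1)})$ as $y\to\infty$. If $T$ were a Gaussian scale mixture, Lemma A.2(2) would give $M(iy)\ge cy^2$ for some $c>0$. So it is not one. ∎

*Proof of Example 2.3.* Let $\xi$ have profile $G_N+\delta\psi$. Consistency means that some random vector has all its unit projections distributed as $\xi$.

The quantile function of $\xi$ is the sum of those of $N$ and $\delta T$, so it is convex on $[1/2,1)$. Thus $\xi$ is symmetric and unimodal. By Khinchine's theorem it has the law of $\sigma U$, with $U$ uniform on $[-1,1]$ and $\sigma\ge0$ independent. If $\Theta$ is independent and uniform on the unit sphere of $\mathbb R^3$, then $\sigma\Theta$ is the required vector. Projecting it settles $d\le2$.

For large $d$, it suffices by Schoenberg's theorem to show that $\xi$ is not a Gaussian scale mixture. Suppose it is. Let $\Phi$ be the standard normal distribution function, and put $A:=2\Phi(z)-1$ and $B:=\sqrt{1-A^2}$. The $\Phi(z)$-quantile $x$ of $\xi$ and the function $M(x):=E[\xi1_{\{\xi>x\}}]$ satisfy

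$$x=z+\delta A/B,\qquad M=\Phi'(z)+\delta B/2.$$

For $z=iy$ with $y\ge0$ we get $x=i\eta(y)$, where $\eta'>0$ and $\eta(y)\ge y$. Hence $M$ continues along the imaginary axis, with $M(i\eta)=O(e^{\eta^2})$. By Lemma A.2(2), $M$ is entire and $|M(x)|\le M(i|x|)$, so $M$ has finite order.

Now regard $z$, $A$ and $B$ as functions of $x$. Since $A'=-2M'/x$, the function $A$ is also entire of finite order. On the real line,

$$A'=(2M-\delta B)z',\qquad z'=1-\delta A'/B^3.$$

Eliminating $z'$ gives

$$B\big((2M-A')B^2+\delta^2A'\big)=\delta\,(2MA'+B^4)>0.$$

Since $B^2=1-A^2$ is entire, this identity extends $B$ to a meromorphic function. Its square is entire of finite order, so $B$ is too.

The function $B+iA$ has no zeros, because $(B+iA)(B-iA)=1$. By Hadamard's theorem it equals $e^{iP}$ for a polynomial $P$. On the real line $P$ differs from $\arcsin A$ by a constant, so it is bounded and not constant. This is impossible. ∎

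Theorem 2.4 rests on two lemmas. In both, $\Psi$ is any profile with $\Psi(u)=\Psi(v)$, and $\varepsilon:=1-1/a$.

**Lemma 4.1.** *If an integrable Gaussian scale mixture $Z$ satisfies (3.1), then the law $\nu$ of $aX+\mathbf Z$, with $X\sim\mu_0$ independent of $\mathbf Z$, satisfies (2.3).*

*Proof.* By homogeneity let $|w|=1$, and write $\xi:=w\cdot X$ and $Z:=w\cdot\mathbf Z$. The upper bound follows from sublinearity.

For the lower bound, let $A$ be an upper $u$-event of $\xi$. Let $B$ be an upper $(1-\varepsilon v)$-event of $Z$ and $B'$ an upper $\varepsilon u$-event of $Z$, with $(Z,B,B')$ independent of $(\xi,A)$. Then $h:=1_A1_B+1_{A^c}1_{B'}$ has mean $u$. Since $\xi$ is centered and $Z$ is symmetric,

$$E[\xi h]=(1-\varepsilon v-\varepsilon u)\,G_\xi(u)=G_\xi(u)/a,\qquad E[Zh]=u\,G_Z(\varepsilon v)+v\,G_Z(\varepsilon u).$$

Therefore $G_\nu(w,u)\ge E[(a\xi+Z)h]\ge G_\xi(u)+\Psi(u)$. ∎

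The idea of the converse is that one noise variable cannot be well aligned with many different events at once. Averaging over the vertices of a simplex makes this precise. Let $\mathbf 1:=(1,\dots,1)$ and $U_n:=\{y\in\mathbb R^n:y\cdot\mathbf 1=0\}$. For $L>0$ put

$$X_{n,L}:=L\,(e_I-\mathbf 1/n)\in U_n,\qquad I\text{ uniform on }\{1,\dots,n\}.$$

**Lemma 4.2.** *Let $\mu_0$ be the law of $(X_{n,L},0)$ on $U_n\times\mathbb R$, and let $(Y,Z)\sim\nu$ satisfy (2.3). Let $u=j/n$ with $1\le j<n$, and let $\gamma\ge0$. Then there are $m\in[0,uv]$ and $K\in[0,K_n]$ such that*

$$\Psi(u)\le\gamma a(\varepsilon uv-m)+\frac{\gamma bK}L+v\,G_Z(m/v)+u\,G_{-Z}(m/u).\tag{4.2}$$

*The constant $K_n$ depends only on $n$ and $\Psi$.*

*Proof.* For $J\subset\{1,\dots,n\}$ with $|J|=j$, put $y_J:=1_J-u\mathbf 1$ and $w_J:=(\gamma y_J/L,\,1)$. Under $\mu_0$ the basket $w_J$ pays $\gamma(1_{\{I\in J\}}-u)$. Hence $G_{\mu_0}(w_J,u)=\gamma uv$.

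Let $A_J$ be an upper $u$-event of $w_J\cdot(Y,Z)$, and define

$$H:=\binom nj^{-1}\sum_J1_{A_J},\qquad V:=\binom nj^{-1}\sum_J1_{A_J}\,y_J.$$

As $|w_J|\ge1$, averaging the lower bound in (2.3) over $J$ gives

$$\gamma uv+\Psi(u)\le\frac\gamma L\,E[V\cdot Y]+E[HZ].\tag{4.3}$$

We have $0\le H\le1$ and $EH=u$. Set $m:=E(H-u)^+=E(u-H)^+$. Since $(H-u)^+\le vH$, we have $m\le uv$. The variables $(H-u)^+/v$ and $(u-H)^+/u$ take values in $[0,1]$, so

$$E[HZ]=E[(H-u)Z]\le v\,G_Z(m/v)+u\,G_{-Z}(m/u).\tag{4.4}$$

Each index $i$ belongs to a fraction $u$ of the sets $J$. Therefore $V_i\le\min(H,u)-uH$, which gives $E\max_iV_i\le uv-m$.

The vector $V$ takes at most $2^{2^n}$ values $y\in U_n$, each of norm at most $\sqrt n$. Write $\pi_y:=P(V=y)$. Since $y\cdot X_{n,L}\le L\max_iy_i$, the upper bound in (2.3) gives

$$E[y\cdot Y\,1_{\{V=y\}}]\le G_\nu((y,0),\pi_y)\le aL\,\pi_y\max_iy_i+b|y|\Psi(\pi_y).$$

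Summing over $y$,

$$E[V\cdot Y]\le aL(uv-m)+bK,\qquad K:=\sum_y|y|\,\Psi(\pi_y).\tag{4.5}$$

Insert (4.4) and (4.5) into (4.3), and take $K_n:=2^{2^n}\sqrt n\max\Psi$. ∎

To eliminate $\gamma$ we use the following observation. Let $F$ be the profile of a symmetric variable, let $0<u<1$, and set $\Gamma(m):=vF(m/v)+uF(m/u)$ on $[0,uv]$. The function $\Gamma$ is concave, and

$$\Gamma(m)=vF(m/v)+uF(1-m/u)\le F(u)=\Gamma(uv).$$

So $\Gamma$ is increasing. It follows that

$$\inf_{\gamma\ge0}\ \max_{0\le m\le uv}\big(\gamma a(\varepsilon uv-m)+\Gamma(m)\big)=uF(\varepsilon v)+vF(\varepsilon u).\tag{4.6}$$

Indeed, the right side equals $\Gamma(\varepsilon uv)$. If $\varepsilon>0$, take for $\gamma a$ a supergradient of $\Gamma$ at $\varepsilon uv$. If $\varepsilon=0$, let $\gamma\to\infty$.

*Proof of Theorem 2.4.* By scaling we may take $\delta=1$ and $\Psi=\psi$.

*Step 1: Necessity.* Apply Lemma 4.2 with $n=d$ and $j=1$. The space $U_d\times\mathbb R$ has dimension $d$, and (2.3) gives $G_{\pm Z}\le b\psi$. Insert this bound into (4.2), maximize over $m$, and let $L\to\infty$. Then (4.6) with $F=b\psi$ gives (2.4), which is part 3.

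Now divide (2.4) by $\psi(u)\sim u^{1/q}$ and let $d\to\infty$. This gives $b\varepsilon^{1/q}\ge1$, which is (1.2).

*Step 2: Sufficiency for $p\le2$.* By Theorem 2.2, $Z:=bT$ is a Gaussian scale mixture. By (2.2) and (1.2),

$$u\,G_Z(\varepsilon v)+v\,G_Z(\varepsilon u)\ge b\varepsilon^{1/q}\psi(u)\ge\psi(u).$$

Lemma 4.1 completes part 1.

*Step 3: Sufficiency for $p>2$ and large $b$.* We build a Gaussian scale mixture whose profile lies below $\psi$ and is asymptotic to it at $0$. Let $c:=E(N^+)^p$. For a large $y_0$, let $\sigma\ge0$ satisfy

$$P(\sigma>y)=c^{-1}q^{-p}(y+y_0)^{-p}\quad\text{for }y\ge0,$$

and put $Z_0:=\sigma N$. Write $\tilde E$ for the expectation with density $(N^+)^p/c$. Then

$$P(Z_0>x)=q^{-p}\,\tilde E(x+y_0N)^{-p}\quad\text{for }x\ge0.$$

The power mean of order $-p$ is superadditive and at most the arithmetic mean. Since $\tilde EN^{-p}=1/(2c)$, we obtain

$$x+y_0(2c)^{1/p}\le\big(\tilde E(x+y_0N)^{-p}\big)^{-1/p}\le x+y_0\tilde EN.$$

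Fix $y_0$ so large that $y_0(2c)^{1/p}\ge1$, and put $C:=y_0\tilde EN$. For $s<1/2$, the $(1-s)$-quantile of $Z_0$ then lies between $s^{-1/p}/q-C$ and $(s^{-1/p}/q-1)^+$. Integrating,

$$s^{1/q}-Cs\le G_{Z_0}(s)\le\max_{0\le t\le s}\,(t^{1/q}-t)\quad\text{for }s\le1/2.$$

Since $p>2$, we have $t^{p-1}+(1-t)^{p-1}\le1$, and so $\psi(t)\ge(t(1-t))^{1/q}\ge t^{1/q}-t$. As $\psi$ increases on $[0,1/2]$, we get $G_{Z_0}\le\psi$ there, and by symmetry everywhere.

Admissibility is monotone in $a$, so it suffices to treat $\varepsilon=b^{-q}$, which we may assume to be at most $1/2$. For $Z:=bZ_0$,

$$u\,G_Z(\varepsilon v)+v\,G_Z(\varepsilon u)-\psi(u)\ge uv\,\big(D(u)-2Cb^{1-q}\big),\qquad D(u):=\frac{uv^{1/q}+vu^{1/q}-\psi(u)}{uv}.$$

The function $D$ is continuous and symmetric on $(0,1)$. From $\psi(u)<u^{1/q}$ we get $D(u)>(v^{1/q}-u^{1/q})/v$. This lower bound is nonnegative on $(0,1/2]$ and tends to $1$ at $0$. Hence $\inf D>0$. So (3.1) holds for all large $b$, and Lemma 4.1 applies.

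*Step 4: The case $p>2$ and $b$ close to $1$.* We use Theorem 3.1, whose proof does not rely on the present theorem. Suppose that $(a_n,b_n)$ are admissible with $b_n\to1$. There are then Gaussian scale mixtures $Z_n$ satisfying (3.1). The inequality $\Gamma\le F(u)$ above shows that $\psi\le G_{Z_n}\le b_n\psi$. Thus $Z_n\to T$ in law. By Schoenberg's theorem $T$ is a Gaussian scale mixture, contradicting Theorem 2.2. ∎

*Proof of Corollary 2.5.* The displayed inequalities are (2.3) with $a=b=\kappa$. Theorem 2.2 gives $\kappa_1=1$, and the upper bound follows from $1/g+1/g^2=1$.

Let $(\kappa,\kappa)$ be admissible in dimension $d\ge2$, and hence in dimension $2$. There, (2.4) reads $\kappa^2\varepsilon(2-\varepsilon)\ge1$, that is, $\kappa^2\ge2$. In dimension $d$, inequality (2.4) and $\psi(s)\le\sqrt s$ give

$$(\kappa^2-\kappa)(1+2\sqrt{uv})\ge1,\qquad u=1/d.$$

Hence $(g-\kappa)(g+\kappa-1)=1-(\kappa^2-\kappa)\le2d^{-1/2}$. It remains to note that $g+\kappa-1>2$. ∎

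*Proof of Remark 2.6.* Only the claim on nonnegative weights needs an argument. In Lemma 4.2, replace $U_n$ by $\mathbb R^n$ and $y_J$ by $1_J$. All baskets used then have nonnegative weights, and

$$y\cdot X_{n,L}\le L\big(\max_iy_i-y\cdot\mathbf 1/n\big),\qquad V_i\le\min(H,u),\qquad V\cdot\mathbf 1/n=uH.$$

So (4.5) is unchanged. The bound on $G_{-Z}$ follows from $G_{-Z}(s)=G_Z(1-s)$. Step 1 of the proof of Theorem 2.4 then gives (1.2). ∎

*Proof of Theorem 2.7.* Let $\theta:=p/(2p-1)$, so that $1/\theta=1+1/q$. For a normalized baseline, Hölder's inequality gives $G_{\mu_0}(w,\cdot)\le|w|\psi$, as in the proof of Proposition 2.1.

*Step 1: Upper bound.* For small $\delta$, let $a:=1/(1-\delta^\theta)$ and $b:=\delta^{\theta-1}$. This pair satisfies (1.2) with equality and $b$ is large, so it is admissible. Since

$$aG_{\mu_0}+b\delta|w|\psi\le G_{\mu_0}+(a-1+b\delta)|w|\psi,$$

we get $r_d(\delta)\le a-1+b\delta\le3\delta^\theta$.

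*Step 2: Lower bound.* Let $r$ be a radius that works in dimension $2$. Apply Lemma 4.2 with $\Psi=\delta\psi$, $a=1$, $b=r/\delta$, $n=2$ and $L=\sqrt2$. This baseline is normalized. The vector $V$ has at most two nonzero values, each of norm $1/(2\sqrt2)$, so $bK/L\le r/4$. Thus (4.2) gives

$$\delta/2\le\gamma\,(r/4-m)+r(2m)^{1/q}.$$

Take for $\gamma$ the slope at $r/4$ of the concave function $m\mapsto r(2m)^{1/q}$. Then $\delta/2\le r(r/2)^{1/q}$. Hence $\delta\le(2r)^{1/\theta}$, and $r_d(\delta)\ge r_2(\delta)\ge\delta^\theta/2$.

*Step 3: Sharp upper bound for $p=2$.* Let $r^3=\delta^2(1+r)$ and $\eta:=r/(1+r)$. Then $\eta/(1-\eta)=r$ and $\delta^2/\eta=r^2$. Let $\nu$ be the mixture that draws $X/(1-\eta)$ with probability $1-\eta$ and $\delta\mathbf T/\eta$ with probability $\eta$. For $|w|=1$ and $G:=G_{\mu_0}(w,\cdot)$,

$$G_\nu(w,u)=\max\{G(u_1)+\delta\psi(u_2):\ u_1,u_2\in[0,1],\ (1-\eta)u_1+\eta u_2=u\}.$$

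The choice $u_1=u_2=u$ gives $G_\nu(w,\cdot)\ge G+\delta\psi$.

For the upper bound we may assume $u_1\le u_2$, since otherwise we can reflect all levels about $1/2$. Write $u_2=u_1+\lambda(1-u_1)$ with $\lambda\in[0,1]$. Then $1-u=(1-\eta\lambda)(1-u_1)$, and concavity gives $G(u)\ge(1-\eta\lambda)G(u_1)$. Since $G\le\psi$,

$$G(u_1)-G(u)+\delta\psi(u_2)\le\sqrt{1-u_1}\,\Big(\eta\lambda\sqrt{u_1}+\delta\sqrt{(1-\lambda)u_2}\Big).$$

By Cauchy–Schwarz, the square of the last bracket is at most

$$u\Big(\frac{\eta^2\lambda^2}{1-\eta}+\frac{\delta^2(1-\lambda)}\eta\Big)=ur^2\big((1-\eta)\lambda^2+1-\lambda\big)\le ur^2(1-\eta\lambda).$$

Hence $G_\nu(w,\cdot)\le G+r\psi$, and $r_d(\delta)\le r$. Note that $r\sim\delta^{2/3}$ as $\delta\to0$.

*Step 4: Sharp lower bound for $p=2$.* Let $r$ work in dimension $n\ge2$. Apply Lemma 4.2 with $\Psi=\delta\psi$, $a=1$, $b=r/\delta$, $j=1$ and $L=\sqrt n$. This baseline is normalized, and $u=1/n$.

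We estimate $K$ in (4.5) more carefully. Let $S$ be the random set of those $i$ for which $A_{\{i\}}$ occurs. Then $H=|S|/n$, and a nonzero value of $V$ determines $S$.

- Each of the $n$ singletons gives $|V|=u\sqrt v$ and has probability at most $u$.
- Every other nonzero value has $|V|\le1$ and forces $H\ge2u$, so it has probability at most $nm$.

Therefore $bK/L\le r(uv+2^n\sqrt m)$. Put $\Lambda:=\sqrt u+\sqrt v+2^n\gamma$. Using $G_{\pm Z}(s)\le r\sqrt s$ in (4.2), we obtain

$$\delta\sqrt{uv}\le\gamma(ruv-m)+r\Lambda\sqrt m\le\gamma ruv+\frac{r^2\Lambda^2}{4\gamma}.$$

The choice $\gamma=\sqrt{r/(4uv)}$ gives $\delta\le r^{3/2}(1+\Lambda^2)/2$.

Let $r\downarrow r_n(\delta)$ and then $\delta\to0$. By Step 3, $\gamma\to0$, so

$$\liminf_{\delta\to0}\ \delta^{-2/3}r_n(\delta)\ge(1+\sqrt{uv})^{-2/3}.$$

The right side tends to $1$ as $n\to\infty$. ∎

### 4.2 Proofs for Section 3

*Proof of Theorem 3.1.*

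*Step 1: Reduction to profiles.* The function $\chi(s):=\sup_x(x^{1/p}s-\varphi(x))$ is convex. It is finite on $\mathbb R$ because $\varphi$ grows at least linearly, so it is continuous. Also $\chi(0)=0$.

The map $(x,y)\mapsto x^{1/p}y^{1/q}$ is concave and increasing, and $\psi^q$ is concave. Thus $x^{1/p}\psi(u)-\varphi(x)$ is jointly concave in $(x,u)$. It follows that $\Psi=\chi\circ\psi$ is a profile with $\Psi(u)=\Psi(v)$.

Since $\varphi$ is increasing, Proposition 2.1 gives, for $|w|=1$,

$$\mathcal{CALL}^\varphi_{\mu_0}(w,k)=\sup_{x\ge0}\big(\mathcal{CALL}_{\mu_0,x^{1/p}}(w,k)-\varphi(x)\big)=\max_u\big(G_{\mu_0}(w,u)+\Psi(u)-ku\big).$$

Replacing $\varphi$ by $\varphi_b$ multiplies $\Psi$ by $b$. By (2.1) and homogeneity, the required price inequalities are equivalent to (2.3). Sufficiency is now Lemma 4.1.

*Step 2: Necessity.* Let $(a,b)$ be admissible for $\varphi$. Choose $L_n$ with $K_n/L_n\to0$, and consider the baseline $(X_{n,L_n},0)$ on $U_n\times\mathbb R^n$. Let $\nu_n$ be a model satisfying the price inequalities.

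These inequalities are linear in $\nu_n$, and both bounds are invariant under orthogonal maps of the factor $\mathbb R^n$. Averaging over the orthogonal group, we may assume that the second component of $\nu_n$ is spherically symmetric. Let $Z_n$ be its first coordinate.

We have $G_{Z_n}\le b\Psi$, so the symmetric variables $Z_n$ are uniformly integrable. Along a subsequence they converge in $W_1$ to some $Z$, and $G_{Z_n}\to G_Z$ uniformly. In particular $G_Z\le b\Psi$. By Schoenberg's theorem, $Z$ is a Gaussian scale mixture.

Fix $u\in(0,1)$ and $\gamma\ge0$, and choose $j_n$ with $j_n/n\to u$. Apply Lemma 4.2 to the projection of $\nu_n$ onto $U_n\times\mathbb R$. Passing to the limit along a further subsequence, we find $m\in[0,uv]$ with

$$\Psi(u)\le\gamma a(\varepsilon uv-m)+v\,G_Z(m/v)+u\,G_Z(m/u).$$

Now (4.6) with $F=G_Z$ gives the second inequality in (3.1). ∎

*Proof of Corollary 3.2.* If $\varphi(x)=x^\beta$, then $\Psi$ is a positive multiple of $\psi^{p\beta/(p\beta-1)}$, and this exponent is smaller than $q$. So $\Psi$ is comparable to $\min(u,v)^{1-1/\ell}$ for some $\ell>1$. The same is true of the profile of a Student variable with $\ell$ degrees of freedom, which is a Gaussian scale mixture.

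A multiple $Z_0$ of this variable satisfies $\Psi\le G_{Z_0}\le C\Psi$. By concavity, $G_{Z_0}(\varepsilon u)\ge\varepsilon G_{Z_0}(u)$. Hence $Z:=Z_0/\varepsilon$ satisfies (3.1) with $b=C/\varepsilon$.

If $\varphi(x)\ge cx$, then $\Psi(u)\le\sup_x(x^{1/p}u^{1/q}-cx)=Cu$ for some constant $C$. The first inequality in (3.1) forces $Z$ to be bounded, and the only bounded Gaussian scale mixture is $0$. But $\varphi(x)=O(x)$ near $0$, so $\Psi(1/2)>0$ and the second inequality fails. ∎

*Proof of Example 3.3.* We need a vector $Y$ whose unit projections are all uniform on $[-1/2,1/2]$. The uniform law on the sphere of radius $1/2$ in $\mathbb R^3$ has this property, and so do its projections. Conversely, any such $Y$ satisfies $|Y|\le1/2$ almost surely, so $d/12=E|Y|^2\le1/4$. ∎

## A Appendix

Let $\mathrm{Bid}\le\mathrm{Ask}$ be continuous functions of $(w,k)$, with $\mathrm{Ask}(w,k)\to0$ as $k\to\infty$. A *static arbitrage* is a finite portfolio of cash, assets and calls, bought at the ask and sold at the bid, with strictly negative cost and a payoff that is nonnegative on $\mathbb R^d$. The following separation argument is standard.

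**Lemma A.1.** *There is no static arbitrage if and only if some model $\nu$ satisfies $\mathrm{Bid}\le\mathrm{CALL}_\nu\le\mathrm{Ask}$.*

*Proof.* If $\nu$ exists, integrating the payoff excludes arbitrage.

Conversely, let $(w_i,k_i)$ be a dense sequence that contains $(\pm e_l,k)$ for all $l\le d$ and $k\in\mathbb N$. Let $C_n$ be the closed convex hull of the vectors $\big(x,((w_i\cdot x-k_i)^+)_{i\le n}\big)$ with $x\in\mathbb R^d$. If $C_n$ misses the compact box $\{0\}\times\prod_{i\le n}[\mathrm{Bid}(w_i,k_i),\mathrm{Ask}(w_i,k_i)]$, a strictly separating affine function is a static arbitrage.

So there are probabilities $\nu_n$ that satisfy the centering condition and the first $n$ price constraints up to $1/n$. The constraints at $(\pm e_l,k)$ make them uniformly integrable. Any weak limit point is the required model. ∎

We use *Schoenberg's theorem* [18] in the following form. A symmetric variable with characteristic function $\phi$ is a Gaussian scale mixture if and only if $\phi(|\cdot|)$ is positive definite on $\mathbb R^d$ for every $d$. In particular, if $Z_n$ is a coordinate of a spherically symmetric vector in $\mathbb R^n$, then every limit in law of a subsequence of $(Z_n)$ is a Gaussian scale mixture.

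**Lemma A.2.** *Let $\xi$ be symmetric and integrable, with a continuous positive density $f$. Put $M(x):=E[\xi1_{\{\xi>x\}}]$.*

1. *If $M$ extends holomorphically from $(0,\infty)$ to the right half-plane, with $\operatorname{Im}M\le0$ on the first quadrant, then $\xi$ is a Gaussian scale mixture.*
2. *Suppose that $\xi$ is a Gaussian scale mixture, and that $M$ is analytic at $0$ and continues analytically along the whole imaginary axis. Then $M(z)=\int e^{-\lambda z^2}\rho(d\lambda)$ for a nonzero positive measure $\rho$ on $(0,\infty)$, and the integral converges for all $z\in\mathbb C$.*

*Proof.* The function $F(s):=M(\sqrt s)$ satisfies $F'(s)=-f(\sqrt s)/2$ and $F(\infty)=0$. By Bernstein's theorem, $\xi$ is a Gaussian scale mixture if and only if $F$ is completely monotone.

In case 1, $F$ is positive on $(0,\infty)$ with a finite limit at $0$. It is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $\operatorname{Im}F\le0$ on the upper half-plane. Such a function is a Stieltjes function [17, Corollary 7.4], hence completely monotone.

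In case 2, $F$ is the Laplace transform of a positive measure $\rho$ on $(0,\infty)$. Since $M$ is even, $F$ continues analytically along $(-\infty,0]$. A finite abscissa of convergence of such a transform is a singular point [19, Chapter II, Theorem 5b]. So the transform converges everywhere. ∎
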